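\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Recovering the instants of late activation sites from a viscous Eikonal equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An activation site in the Eikonal model of cardiac excitation is called late if a wave started elsewhere passes over it before it fires. Without viscosity its activation instant has no influence on the activation times. We determine its influence for small viscosity $\eps$. The derivative of the activation time with respect to the late instant equals, up to $o(\eps)$, the product of $\eps$ and an explicit integral along the first-arrival ray. The integrand is the curvature with which the ray bends around the site, divided by the local delay. For the nonlinearity $|\nabla T|^m$, $1\le m<2$, the order is $\eps^{1/(2-m)}$. The result holds in every dimension, for arbitrary smooth geometry and anisotropy. Under a rank condition on the rays it yields a two-sided stability estimate for the inverse problem which is sharp in $\eps$.
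\end{abstract}

\section{Introduction}

The subject of this work is an activation site that fires after the excitation wave has already passed over it. Kunisch and Trautmann \cite{KT} describe the activation time $T$ of cardiac tissue by
\begin{equation}\label{intro}
\left\{
\begin{aligned}
-\eps\div(M\nabla T)+\sqrt{M\nabla T\cdot\nabla T}&=1&&\text{in }\Omega,\\
T&=u_i&&\text{on }\Gamma_i,\quad i=1,\dots,n,\\
\partial_\nu T&=0&&\text{on }\Gamma_N.
\end{aligned}\right.
\end{equation}
Here the $\Gamma_i$ are the surfaces of the activation sites, $\Gamma_N$ is the epicardium, $M$ is the conduction tensor and $\partial_\nu$ is the conormal derivative. They recover the instants $u_i$ from $T|_{\Gamma_N}$ by least squares. Nothing in this formulation forces the instants to be compatible with the travel times between the sites. Let $T_0$ be the first-arrival time of the inviscid model, and call site $i$ \emph{late} if $u_i>T_0$ on all of $\Gamma_i$. For $\eps=0$ a late site is a passive obstacle and $u_i$ is lost. For $\eps>0$ the Dirichlet condition is enforced by a boundary layer, and $u_i$ leaves some trace in the data. We ask how large this trace is and where on the epicardium it appears.

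The layer decays like $e^{-r/\eps}$ in the distance $r$ to the site, so one might expect an exponentially small trace. In fact it is of order $\eps$. We prove that at every point $x$ away from the sites which is reached by a single first-arrival ray $\gamma$,
\begin{equation}\label{introformula}
\frac{\partial T}{\partial u_i}(x)=\eps\int_{\gamma\cap\Gamma_i}\frac{k}{u_i-T_0}\d s+o(\eps),
\end{equation}
where $k\ge0$ is the curvature of $\gamma$ in the metric $M^{-1}$. A late instant is therefore seen in the shadow of its site. The formula has a simple interpretation. Raising $u_i$ by a small $\delta$ moves the layer outwards by $\eps\delta/(u_i-T_0)$, and this lengthens every ray that bends around the site. A proof along these lines would require an expansion of $T$ along grazing rays. We use instead a momentum balance for the adjoint state, which needs no such expansion.

In the cardiac literature late stimuli are commonly excluded by a compatibility condition \cite{GEASI} or discarded by the solver \cite{Br}. In \cite{KT} the linearized problem is shown to be injective by unique continuation, for a regularized nonlinearity and large $\eps$, but without an estimate. That Dirichlet data can be lost in a vanishing viscosity limit is classical, see Barles and Perthame \cite{BP}. For the related state constraint problem of Lasry and Lions \cite{LL}, Han and Tu \cite{HT} prove convergence at the rate $\sqrt\eps$ for a class of data, together with better one-sided bounds. Such estimates concern the distance to the inviscid solution and do not isolate the effect of the lost data. To our knowledge neither the order of this effect nor its coefficient has been determined before.

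The paper is arranged as follows. After stating the problem we show that the state equation is well posed for every $\eps>0$, and we compute the slope of its boundary layer. Then we study the adjoint state and prove \eqref{introformula} in a more general form, Theorem~\ref{main}. Stability of the inverse problem is treated in Theorem~\ref{stab}. We end with an example in which everything is explicit.

\section{Problem statement}

Let $U\subset\R^d$, $d\ge2$, be a bounded domain and let $\omega_1,\dots,\omega_n$ be subdomains with pairwise disjoint closures contained in $U$. We put $\Gamma_N=\partial U$, $\Gamma_i=\partial\omega_i$, $\Gamma=\bigcup_i\Gamma_i$ and $\Omega=U\setminus\bigcup_i\bar\omega_i$. We assume that $\Omega$ is connected, that $\partial\Omega$ is of class $C^\infty$, and that $M\in C^\infty(\bar\Omega)^{d\times d}$ is symmetric and positive definite. For fixed $\beta\in[0,1)$ and $m\in[1,2)$ let
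\[
H(t)=(\beta+t^2)^{m/2},\quad \kappa=\sqrt{1-\beta},\quad \alpha=\frac1{2-m},\quad P(t)=\big((2-m)t\big)^{\alpha}.
\]
The function $H$ is convex and increasing on $[0,\infty)$, with $H(0)<1=H(\kappa)$.

We work in the Riemannian metric $g=M^{-1}$. For vectors and tensors on $\bar\Omega$, the symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to $g$. We write $Dw=M\nabla w$ for the gradient, $D^2w$ for the Hessian and $D_XZ$ for the covariant derivative. Thus $|Dw|^2=M\nabla w\cdot\nabla w$, and
\[
\Delta_Mw:=\div(M\nabla w)=\operatorname{tr}D^2w+\langle Y,Dw\rangle
\]
with a smooth vector field $Y$. The $g$-unit normal $\nu$ on $\partial\Omega$ points \emph{into} $\Omega$, and $\partial_\nu w=\langle Dw,\nu\rangle$. The state $T=T_\eps(\cdot\,;u)$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
-\eps\Delta_MT+H(|DT|)&=1&&\text{in }\Omega,\\
T&=u_i&&\text{on }\Gamma_i,\quad i=1,\dots,n,\\
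\partial_\nu T&=0&&\text{on }\Gamma_N.
\end{aligned}\right.
\end{equation}
We identify $u\in\R^n$ with the corresponding piecewise constant function on $\Gamma$. The inverse problem is to recover $u$ from $S_\eps(u)=T_\eps(\cdot\,;u)|_{\Gamma_N}\in L^2(\Gamma_N)$.

Let $\dist$ be the distance given by the $g$-length of curves in $\bar\Omega$. The first-arrival time is
\[
T_0(x;u)=\min_j\big(u_j+\kappa\dist(x,\Gamma_j)\big).
\]
\begin{definition}
A \emph{ray} to $x\in\bar\Omega\setminus\Gamma$ is a unit speed curve $\gamma\colon[0,l]\to\bar\Omega$ from some $\Gamma_j$ to $x$ with $u_j+\kappa l=T_0(x;u)$. The set of these rays is denoted by $\mathcal R(x,u)$. Site $i$ is \emph{late} for $u$ if $u_i>\max_{\Gamma_i}T_0(\cdot\,;u)$.
\end{definition}
No ray starts on a late site, and neither $T_0$ nor the rays depend on $u_i$ as long as site $i$ stays late. We use the following known property of shortest paths in a smooth Riemannian manifold with boundary \cite{ABB,MS}. They are of class $W^{2,\infty}$, and almost everywhere
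\begin{equation}\label{geo}
D_{\dot\gamma}\dot\gamma=0\ \text{ on }\{\gamma\in\Omega\},\qquad
D_{\dot\gamma}\dot\gamma=-k\nu\ \text{ on }\{\gamma\in\partial\Omega\},
\end{equation}
where $k=\langle D_{\dot\gamma}\nu,\dot\gamma\rangle\ge0$. In particular $\int k\d s$ is bounded uniformly over all rays. For a late site $i$ and a ray $\gamma$ we define
\begin{equation}\label{K}
K_i(\gamma,u)=\kappa\int_{\{\gamma\in\Gamma_i\}}\frac{k(s)}{P\big(u_i-T_0(\gamma(s);u)\big)}\d s .
\end{equation}

The model of \cite{KT} is the case $m=1$, in which $\alpha=1$ and $P(t)=t$. The excluded endpoint $m=2$ is the model of Kunisch, Neic, Plank and Trautmann \cite{KNPT}, and it behaves differently. There $e^{-T/\eps}$ solves a linear equation, so that $w=\partial_{u_i}T$ has the property that $w/(1-w)$ is proportional to $e^{-u_i/\eps}$. For $m=2$ each additional delay $\delta$ thus costs a factor $e^{-\delta/\eps}$.

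\section{Well posedness of the state equation and its linearization}

Fix $p\in(d,\infty)$. For a bounded measurable vector field $b$ let $L_b=-\eps\Delta_M+\langle b,D\,\cdot\,\rangle$. We recall from \cite[Chapter 3]{Tro} and \cite[Chapter 9]{GT} that $w\mapsto(L_bw,\,w|_\Gamma,\,-\partial_\nu w|_{\Gamma_N})$ is an isomorphism from $W^{2,p}(\Omega)$ onto the product of $L^p(\Omega)$ and the trace spaces, and that $w\ge0$ if all three data are nonnegative. The strong maximum principle and Hopf's lemma hold in $W^{2,p}$ as well.

Put $B(X)=H'(|X|)X/|X|$ for $X\neq0$, and $B(0)=0$. For $C^1$ functions $T_1,T_2$ we have
\begin{equation}\label{mean}
\begin{gathered}
H(|DT_1|)-H(|DT_2|)=\langle\bar b,D(T_1-T_2)\rangle,\\
\bar b=\int_0^1B\big(tDT_1+(1-t)DT_2\big)\d t .
\end{gathered}
\end{equation}
Hence \eqref{state} obeys the comparison principle. Since \cite{KT} treats large $\eps$, and derivatives only for $\beta>0$, we include the following statement. Its proof uses standard arguments.

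\begin{proposition}\label{wp}
For every $\eps>0$ and $u\in\R^n$, problem \eqref{state} has a unique solution $T\in W^{3,p}(\Omega)$. It satisfies $T\ge\min_ju_j$, and $DT\ne0$ almost everywhere. The map $u\mapsto T\in W^{2,p}(\Omega)$ is continuously differentiable. With $b=B(DT)$, the derivative $w=\partial_{u_i}T$ solves
\begin{equation}\label{lin}
L_bw=0\ \text{ in }\Omega,\qquad w=\delta_{ij}\ \text{ on }\Gamma_j,\qquad\partial_\nu w=0\ \text{ on }\Gamma_N.
\end{equation}
\end{proposition}
\begin{proof}
1. Existence. Let $t\in[0,1]$ and let $T$ solve $-\eps\Delta_MT=t(1-H(|DT|))$ with the boundary conditions of \eqref{state}. By comparison $\min_j u_j\le T\le\max_j u_j+w_0$, where $-\eps\Delta_Mw_0=1$ with homogeneous boundary conditions. The elliptic estimate and the Gagliardo--Nirenberg inequality give
\[
\|T\|_{W^{2,p}}\le C+C\|DT\|_{L^{2p}}^m\le C+C\|T\|_{L^\infty}^{m/2}\|T\|_{W^{2,p}}^{m/2}.
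\]
As $m<2$, this bounds $T$ in $W^{2,p}(\Omega)$, uniformly in $t$ and locally uniformly in $u$. Schaefer's theorem in $C^1(\bar\Omega)$ yields a solution, which is unique by comparison. Schauder estimates give $T\in C^2(\bar\Omega)$. Then $H(|DT|)$ is Lipschitz and $T\in W^{3,p}(\Omega)$. Almost everywhere on $\{DT=0\}$ we have $\Delta_MT=0$. Since $H(0)\neq1$, this is a null set.

2. Differentiability. Let $\tilde u\to u$, with states $\tilde T$. Comparison and the $W^{2,p}$ bound show that $\tilde T\to T$ in $C^1(\bar\Omega)$. The difference $\tilde T-T$ solves $L_{\bar b}(\tilde T-T)=0$ with Dirichlet values $\tilde u-u$, where $\bar b$ is given by \eqref{mean}. Because $DT\ne0$ almost everywhere, dominated convergence gives $\bar b\to b$ in $L^p$. Hence $L_{\bar b}\to L_b$ in $\mathcal L(W^{2,p},L^p)$, and the solution operators converge in norm. This proves differentiability and \eqref{lin}. The same argument with $B(D\tilde T)$ in place of $\bar b$ shows that the derivative is continuous.
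\end{proof}

\section{The boundary layer}

From now on $u$ ranges over a bounded set and $\eps$ is sufficiently small. The constants $c,C>0$ do not depend on $\eps$ or $u$. We abbreviate $b=B(DT)$, $L=L_b$ and
\[
\ell=\eps^\alpha,\qquad v=1+|DT|^2,\qquad \theta=1-\tfrac m4>\tfrac12,\qquad G=v^{-m/4}|\eps D^2T|^2 .
\]
Note that $\ell^{2-m}=\eps$ and $|b|\le m\,v^{(m-1)/2}$. We fix a small $r_0>0$ and a function $r\in C^\infty(\bar\Omega)$ which equals $\dist(\cdot,\Gamma)$ where this distance is at most $r_0$, exceeds $r_0$ elsewhere, and is constant near $\Gamma_N$.

\begin{lemma}\label{bern}
We have
\begin{equation}\label{coerc}
v^{3m/4}\le C(1+G).
\end{equation}
Moreover there is $\psi\in C^\infty(\bar\Omega)$, independent of $\eps$ and $u$, such that $F=e^\psi v^\theta$ satisfies
\begin{equation}\label{LF}
\eps LF\le-cG+C\eps\ \text{ a.e. in }\Omega,\qquad\partial_\nu F\ge0\ \text{ on }\Gamma_N.
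\end{equation}
\end{lemma}
\begin{proof}
The state equation gives $|DT|^m\le1+C\eps|D^2T|+C\eps|DT|$, hence $v^{m/2}\le C(1+\eps|D^2T|)$. Squaring and multiplying by $v^{-m/4}\le1$ we obtain \eqref{coerc}.

On $\Gamma_N$ the field $DT$ is tangential. Differentiating $\langle DT,\nu\rangle=0$ along it yields $\partial_\nu v=-2\langle DT,D_{DT}\nu\rangle\ge-C_0v$. We choose $\psi$ with $\partial_\nu\psi\ge C_0$ on $\Gamma_N$, and then $\partial_\nu F\ge0$.

Bochner's formula reads $\Delta_Mv=2|D^2T|^2+2\langle DT,D\Delta_MT\rangle+O(v)$. Differentiating \eqref{state} gives $2\eps\langle DT,D\Delta_MT\rangle=2D^2T(b,DT)=\langle b,Dv\rangle$ almost everywhere. Therefore $Lv=-2\eps|D^2T|^2+O(\eps v)$. Using $|Dv|^2\le4v|D^2T|^2$ we get
\[
\eps L(v^\theta)=\eps\theta v^{\theta-1}Lv+\eps^2\theta(1-\theta)v^{\theta-2}|Dv|^2\le-2\theta(2\theta-1)G+C\eps^2v^\theta .
\]
Since $|Le^\psi|\le Cv^{(m-1)/2}$ and $\eps|D(v^\theta)|\le C(v^\theta G)^{1/2}$, the product rule leads to
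\[
\eps LF\le-cG+C\eps\big(v^{\theta+(m-1)/2}+(v^\theta G)^{1/2}\big).
\]
Now $\theta+\frac{m-1}2=\frac12+\frac m4\le\frac{3m}4$. By \eqref{coerc} the bracket is at most $C(1+G)$, and \eqref{LF} follows for small $\eps$.
\end{proof}

\begin{proposition}\label{grad}
Let $q=2/m>1$. Then $|T|\le C$ and
\begin{equation}\label{gradest}
|DT|\le C+C\ell^{-1}(1+r/\ell)^{-q}\quad\text{in }\bar\Omega .
\end{equation}
In the collar $\{r\le r_0/2\}$ of $\Gamma_j$ we have $T\le u_j+3r$. In particular $\partial_\nu T\le3$ on $\Gamma$.
\end{proposition}
\begin{proof}
1. Reduction to the boundary. Let $A=\ell\max_\Gamma v^{1/2}$. Since $v^{3m/4}=v^{m-1}v^\theta$, Lemma~\ref{bern} provides a constant $C_1$ such that
\[
\eps LF\le-c\,v^{m-1}F\quad\text{a.e. on }\{F>C_1\}.
\]
For $\Lambda\ge1$ with $\Lambda\ell\le1$ put
\[
\varrho=\Lambda\ell+r,\qquad W=\|e^\psi\|_{L^\infty}\big[(\Lambda+A)\,\ell^{-1}(\Lambda\ell/\varrho)^q\big]^{2\theta}.
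\]
On the set $\{F>C_1+W\}$ we have $v^{1/2}\ge\ell^{-1}(\Lambda\ell/\varrho)^q$. As $q(m-1)\le1$, this implies $v^{(m-1)/2}\ge\ell^{1-m}\Lambda\ell/\varrho=\Lambda\eps/\varrho$. On this set we therefore have
\[
|\eps LW|\le C\Big(\frac{\eps^2}{\varrho^2}+v^{(m-1)/2}\,\frac\eps\varrho\Big)W\le\frac C\Lambda\,v^{m-1}F,
\]
with $C$ independent of $\Lambda$. We fix $\Lambda$ so large that $L(F-W)<0$ almost everywhere there. Further $F\le W$ on $\Gamma$ and $\partial_\nu(F-W)\ge0$ on $\Gamma_N$. By the strong maximum principle and Hopf's lemma, $F-W-C_1$ has no positive maximum. Consequently
\begin{equation}\label{prelim}
|DT|\le C+C(1+A)\ell^{-1}(1+r/\ell)^{-q},\qquad|T|\le C(1+A).
\end{equation}
The second bound follows from the first by integration along a shortest path to $\Gamma$, because $q>1$.

2. Barriers. We work in the collar $\{r\le r_0\}$ of $\Gamma_j$. Let
\[
T^-=u_j-a^-(1-e^{-\lambda r/\ell}),\qquad a^-=1+2(\max_iu_i-\min_iu_i),
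\]
where $\lambda^{2-m}=2(a^-)^{m-1}$. With $z=|DT^-|\le a^-\lambda/\ell$ we find
\[
\eps\Delta_MT^-=\eps z(\lambda/\ell-\Delta_Mr)\ge\tfrac12\lambda\ell^{1-m}z\ge z^m\ge H(z)-1 .
\]
So $T^-$ is a subsolution. It equals $T$ for $r=0$, and $T^-\le\min_iu_i\le T$ for $r=r_0$. Hence $T\ge T^-$ and $\partial_\nu T\ge-C/\ell$ on $\Gamma_j$. Next let
\[
T^+=u_j+2r+a^+\frac{e^{r/(2\eps)}-1}{e^{r_0/(2\eps)}-1},\qquad a^+=\|T-u_j\|_{L^\infty}.
\]
With $z=|DT^+|\ge2$ we have $\eps\Delta_MT^+=\frac12(z-2)+\eps z\Delta_Mr\le z-1\le H(z)-1$. By comparison $T\le T^+$. For $r\le r_0/2$ and small $\eps$ this gives $T\le u_j+(2+\eps a^+)r$, where $a^+\le C(1+A)$ by \eqref{prelim}.

On $\Gamma$ we have $|DT|=|\partial_\nu T|$. The two barriers thus yield $A\le C+C\ell\eps(1+A)$, so that $A\le C$. All assertions follow.
\end{proof}
The argument is a version of Bernstein's method. For solutions which blow up at the boundary, related bounds are found in \cite{LL} and \cite[Lemma 4.2]{HT}.

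\begin{lemma}\label{smooth}
Let $g'$ be a smooth metric on $\bar\Omega$ which equals $g$ near $\Gamma_N$, and let $f$ be Lipschitz with $|\mathrm df|_{g'}\le\kappa$ almost everywhere. For every $\eta>0$ there is $\Phi\in C^\infty(\bar\Omega)$ with $|\Phi-f|\le\eta$ and $|\mathrm d\Phi|_{g'}<\kappa$ on $\bar\Omega$, and $\partial_\nu\Phi=0$ on $\Gamma_N$.
\end{lemma}
\begin{proof}
Mollify $f$ in the interior, compose with the short-time flow of a vector field pointing into $\Omega$, and multiply by a constant slightly less than one. This gives a smooth $\Phi_1$ with $|\Phi_1-f|\le\eta/2$ and $|\mathrm d\Phi_1|_{g'}<\kappa$ on $\bar\Omega$. Let $r_N=\dist(\cdot,\Gamma_N)$. Let $\zeta$ be a cutoff function with values in $[0,1]$, equal to one near $\Gamma_N$ and supported where $r_N$ is smooth and $g'=g$. For $t>0$ put $\Phi=\Phi_1-t\tanh(r_N/t)\,\zeta\,\langle D\Phi_1,Dr_N\rangle$. Then $\partial_\nu\Phi=0$ on $\Gamma_N$, and
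\[
D\Phi=D\Phi_1-\zeta\cosh^{-2}(r_N/t)\langle D\Phi_1,Dr_N\rangle Dr_N+O(t).
\]
The correction only shortens the component of $D\Phi_1$ along the unit vector $Dr_N$. Hence any small $t$ will do.
\end{proof}

\begin{proposition}\label{layer}
Let $(\eps,u)\to(0,u^*)$ and $T_0=T_0(\cdot\,;u^*)$. Then $T\to T_0$ locally uniformly in $\bar\Omega\setminus\Gamma$, and for every $j$
\begin{equation}\label{slope}
\ell\,\partial_\nu T\to-P(u_j^*-T_0)\quad\text{uniformly on }\Gamma_j .
\end{equation}
\end{proposition}
\begin{proof}
1. The outer limit. By Proposition~\ref{grad}, every sequence has a subsequence which converges locally uniformly in $\bar\Omega\setminus\Gamma$. The limit $T^*$ extends to a Lipschitz function on $\bar\Omega$ with $T^*\le u^*$ on $\Gamma$. Since $H(|DT|)-1=\eps\Delta_MT\to0$ in distributions, convexity gives $|DT^*|\le\kappa$ almost everywhere. Thus $T^*\le T_0$. Conversely, take $\Phi$ from Lemma~\ref{smooth} with $g'=g$ and $f=T_0$. For $(\eps,u)$ close to $(0,u^*)$, the function $\Phi-2\eta$ is a subsolution of \eqref{state}. Hence $T^*\ge T_0-3\eta$, and $T^*=T_0$.

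2. The inner limit. Consider a sequence $(\eps,u)\to(0,u^*)$ and points $y_\eps\to y$ on $\Gamma_j$. We use boundary normal coordinates near $y$, with last coordinate $r$, in which $g(y)$ is the identity. For $\xi=(\xi',\xi_d)$ put
\[
\Theta_\eps(\xi)=T(y_\eps+\ell\xi',\ell\xi_d)-T_0(y).
\]
These functions are uniformly bounded, uniformly Lipschitz, and constant on $\{\xi_d=0\}$. Multiply \eqref{state} by $\ell^m=\ell^2/\eps$. By local $W^{2,p}$ estimates a subsequence converges in $C^1_{\rm loc}(\{\xi_d\ge0\})$ to a Lipschitz solution of
\[
\Delta\Theta=|\nabla\Theta|^m\ \text{ for }\xi_d>0,\qquad\Theta=h:=u_j^*-T_0(y)\ge0\ \text{ for }\xi_d=0 .
\]
Integrate \eqref{gradest} from $r=\ell\xi_d$ to a fixed $r=\delta$, use step 1, and then let $\delta\to0$. This shows that $|\Theta|\le C(1+\xi_d)^{1-q}$.

The solution $\Theta_0(\xi_d)$ of $\Theta_0'=-P(\Theta_0)$, $\Theta_0(0)=h$, solves the same problem, because $P'=P^{m-1}$, and it also tends to zero. The difference $w=\Theta-\Theta_0$ is Lipschitz and satisfies $|\Delta w|\le C|\nabla w|$. It vanishes for $\xi_d=0$ and tends to zero uniformly as $\xi_d\to\infty$. If $w\not\equiv0$, a limit of translates of $w$ in $\xi'$ has the same properties and attains a nonzero interior extremum. This contradicts the strong maximum principle. Hence $\Theta=\Theta_0$ and $\ell\,\partial_\nu T(y_\eps)\to-P(h)$. As the sequences were arbitrary, \eqref{slope} follows.
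\end{proof}
Blow-up to a half-space was used by Porretta and V\'eron \cite{PV} to find the boundary gradient of large solutions.

\section{The adjoint state for small viscosity}

We fix $u^*\in\R^n$ and $x^*\in\bar\Omega\setminus\Gamma$, and write $T_0=T_0(\cdot\,;u^*)$ and $\mathcal R=\mathcal R(x^*,u^*)$. In this section and the next, limits are taken as $(\eps,x,u)\to(0,x^*,u^*)$ unless stated otherwise.

Evaluation at $x$ of the solution of the linear mixed problem is a positive functional of the data. Hence there are a measure $\sigma\ge0$ on $\Omega$ with density in $L^{p'}(\Omega)$ and a probability measure $\mu$ on $\Gamma$, both depending on $(\eps,x,u)$, such that
\begin{equation}\label{rep}
w(x)=\int_\Gamma w\d\mu+\int_\Omega Lw\d\sigma
\end{equation}
for all $w\in W^{2,p}(\Omega)$ with $\partial_\nu w=0$ on $\Gamma_N$. If only $\partial_\nu w\ge0$ on $\Gamma_N$, then \eqref{rep} holds with ``$\le$''. In the terms of \cite{KT}, $\sigma$ is the adjoint state for a point observation at $x$, and $\mu$ is its flux through $\Gamma$. By \eqref{lin},
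\begin{equation}\label{flux}
\partial_{u_i}T(x)=\mu(\Gamma_i).
\end{equation}
Testing differentiated equations against $\sigma$ is the nonlinear adjoint method of Evans \cite{Ev}, adapted to stationary problems by Tran \cite{Tr}. In our situation $DT$ is not uniformly bounded, and the boundary terms carry the information we are after.

By convexity, $LT=1-H(|DT|)+|b||DT|\ge1-H(t)+t|b|$ almost everywhere, for every $t\ge0$. We choose $t=0$ and $t=\kappa$, and insert $w=T$ in \eqref{rep}. This gives
\begin{equation}\label{mass}
\sigma(\Omega)\le C,\qquad T(x)\ge\int_\Gamma u\d\mu+\kappa\int_\Omega|b|\d\sigma .
\end{equation}
Let $\tau=DT/|DT|$, so that $b=|b|\tau$ almost everywhere. The next lemma is the momentum balance.

\begin{lemma}\label{mom}
We have $\int_\Gamma|\partial_\nu T|\d\mu\le C$. For every smooth vector field $Z$ which vanishes near $\Gamma_N\cup\{x^*\}$,
\begin{equation}\label{balance}
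-\int_\Gamma\langle Z,\nu\rangle\,\partial_\nu T\d\mu=\kappa\int_\Omega\langle D_\tau Z,\tau\rangle|b|\d\sigma+O(\eps^{1/4}).
\end{equation}
\end{lemma}
\begin{proof}
1. An identity. Write $ZT=\langle Z,DT\rangle$. Differentiating \eqref{state} along $Z$ gives $\eps Z\Delta_MT=D^2T(b,Z)$, and therefore
\[
L(ZT)=\langle D_bZ,DT\rangle-\eps[\Delta_M,Z]T .
\]
The commutator is a second order operator which annihilates constants. On $\Gamma$ we have $DT=(\partial_\nu T)\nu$. Thus \eqref{rep} with $w=ZT$ yields
\begin{equation}\label{raw}
-\int_\Gamma\langle Z,\nu\rangle\,\partial_\nu T\d\mu=\int_\Omega\langle D_\tau Z,\tau\rangle|b||DT|\d\sigma+O(I_0),
\end{equation}
where $I_0=\eps\int_\Omega(|D^2T|+|DT|)\d\sigma$.

2. Two coupled estimates. Put $I_1=\int_\Gamma v^{1/2}\d\mu$ and $I_2=\int_\Omega G\d\sigma$. By \eqref{coerc}, each of the functions $|DT|$, $|b||DT|$ and $\eps|D^2T|=v^{m/8}G^{1/2}$ is at most $C(1+G)$. Proposition~\ref{grad} gives $|\partial_\nu T|\le6-\partial_\nu T$ on $\Gamma$. Hence \eqref{raw}, applied to a field with $Z=\nu$ on $\Gamma$, shows that
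\[
I_1\le C(1+I_2).
\]
On the other hand, \eqref{gradest} implies $F\le C\ell^{1-2\theta}v^{1/2}=C\eps^{-1/2}v^{1/2}$ on $\Gamma$. We apply the inequality form of \eqref{rep} to $w=\eps F\ge0$. With \eqref{LF} and \eqref{mass} we obtain
\[
I_2\le C\eps^{1/2}I_1+C\eps .
\]
Together these estimates give $I_1\le C$ and $I_2\le C\eps^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{coerc},
\[
I_0\le I_2^{1/2}\Big(\int_\Omega v^{m/4}\d\sigma\Big)^{1/2}+C\eps\le C\eps^{1/4}.
\]

3. Conclusion. The quotient $H'(t)|t-\kappa|/|H(t)-1|$ is bounded on $(0,\infty)$, since it has finite limits at $0$, $\kappa$ and $\infty$. Therefore
\[
\int_\Omega|b|\,\big||DT|-\kappa\big|\d\sigma\le C\int_\Omega\eps|\Delta_MT|\d\sigma\le CI_0 .
\]
So $|DT|$ may be replaced by $\kappa$ in \eqref{raw}.
\end{proof}

It remains to show that $|b|\sigma$ concentrates on the rays. We do this by perturbing the metric, in the manner of Danskin's formula for the derivative of a minimum.

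\begin{lemma}\label{conc}
Let $Q$ be a smooth field of quadratic forms on $\bar\Omega$ which vanishes near $\Gamma_N$. Then
\begin{equation}\label{liminf}
\liminf\int_\Omega Q(\tau)|b|\d\sigma\ge\inf_{\gamma\in\mathcal R}\int Q(\dot\gamma)\d s .
\end{equation}
Moreover $\mu(\Gamma_j)\to0$ if no ray in $\mathcal R$ starts on $\Gamma_j$.
\end{lemma}
\begin{proof}
For small $\delta>0$ let $f_\delta$ be the first-arrival time for the instants $u^*$ and the metric $g_\delta=g+2\delta Q$. Take $\Phi$ from Lemma~\ref{smooth} with $g'=g_\delta$ and $f=f_\delta$. Then $\Phi\le u^*+\eta$ on $\Gamma$, and
\[
\langle b,D\Phi\rangle\le\kappa|b|\sqrt{1+2\delta Q(\tau)}\le\kappa|b|\big(1+\delta Q(\tau)\big).
\]
From \eqref{rep} and \eqref{mass} we get
\begin{equation}\label{test}
\Phi(x)\le T(x)+\int_\Gamma(\Phi-u)\d\mu+\kappa\delta\int_\Omega Q(\tau)|b|\d\sigma+C_\Phi\,\eps .
\end{equation}
We pass to the limit by Proposition~\ref{layer} and then let $\eta\to0$. This gives
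\begin{equation}\label{quot}
\liminf\int_\Omega Q(\tau)|b|\d\sigma\ge\frac{f_\delta(x^*)-T_0(x^*)}{\kappa\delta}.
\end{equation}
Let $\gamma_\delta\colon[0,l_\delta]\to\bar\Omega$ be a minimizing curve for $f_\delta(x^*)$, parametrized by $g$-arc length. Along a sequence $\delta\to0$ these curves start on the same $\Gamma_i$, and
\[
f_\delta(x^*)=u_i^*+\kappa l_\delta+\kappa\delta\int Q(\dot\gamma_\delta)\d s+O(\delta^2),\qquad u_i^*+\kappa l_\delta\ge T_0(x^*).
\]
Hence the right side of \eqref{quot} is at least $\int Q(\dot\gamma_\delta)\d s-C\delta$. Since $f_\delta(x^*)\to T_0(x^*)$, we also have $l_\delta\to l$, where $u_i^*+\kappa l=T_0(x^*)$.

Rescale the curves to $[0,1]$. A subsequence converges uniformly, and weakly in $H^1$, to a curve from $\Gamma_i$ to $x^*$ with speed at most $l$. By the definition of $T_0$ its length is at least $l$. So it is a ray $\gamma$, traversed with constant speed $l$. The energies converge, and hence the convergence is strong in $H^1$. It follows that $\int Q(\dot\gamma_\delta)\d s\to\int Q(\dot\gamma)\d s$, which proves \eqref{liminf}.

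Finally, suppose that no ray in $\mathcal R$ starts on $\Gamma_j$. Then $f=T_0(\cdot\,;u^*-\delta e_j)$ satisfies $f(x^*)=T_0(x^*)$ for some $\delta>0$. We use \eqref{test} with $Q=0$ and with $\Phi$ approximating this $f$. In the limit we obtain $\delta\limsup\mu(\Gamma_j)\le2\eta$, and $\eta$ is arbitrary.
\end{proof}

\section{Derivative with respect to a late instant}

\begin{theorem}\label{main}
Let $x^*\in\bar\Omega\setminus\Gamma$ and let site $i$ be late for $u^*$. As $(\eps,x,u)\to(0,x^*,u^*)$, all accumulation points of $\eps^{-\alpha}\partial_{u_i}T_\eps(x;u)$ lie in the bounded interval
\[
\Big[\inf_{\gamma\in\mathcal R(x^*,u^*)}K_i(\gamma,u^*),\ \sup_{\gamma\in\mathcal R(x^*,u^*)}K_i(\gamma,u^*)\Big].
\]
In particular, if $x^*$ is reached by a single ray $\gamma$, then
\[
\partial_{u_i}T_\eps(x;u)=\eps^{\frac1{2-m}}\big(K_i(\gamma,u^*)+o(1)\big).
\]
\end{theorem}
\begin{proof}
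Let $f\in C^\infty(\Gamma_i)$. Choose a smooth field $Z$ with $Z=f\nu$ on $\Gamma_i$, supported in a thin collar of $\Gamma_i$ which meets neither $x^*$ nor the rest of $\partial\Omega$. Since site $i$ is late, $Z$ vanishes at both ends of every $\gamma\in\mathcal R$. Integration by parts and \eqref{geo} give
\[
\int\langle D_{\dot\gamma}Z,\dot\gamma\rangle\d s=-\int\langle Z,D_{\dot\gamma}\dot\gamma\rangle\d s=\int_{\{\gamma\in\Gamma_i\}}fk\d s .
\]
We combine \eqref{balance} with Lemma~\ref{conc} for $Q(X)=\pm\langle D_XZ,X\rangle$. It follows that all accumulation points of
\begin{equation}\label{force}
-\int_{\Gamma_i}f\,\partial_\nu T\d\mu
\end{equation}
lie between the infimum and the supremum over $\mathcal R$ of $\kappa\int_{\{\gamma\in\Gamma_i\}}fk\d s$. Both $\int_\Gamma|\partial_\nu T|\d\mu$ and $\int k\d s$ are bounded. By uniform approximation the statement therefore extends to all $f\in C(\Gamma_i)$.

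We take $f=1/P(u_i^*-T_0)$, which is continuous because the site is late. By \eqref{slope}, $-f\,\partial_\nu T=\ell^{-1}(1+o(1))$ uniformly on $\Gamma_i$. So the bounded quantity \eqref{force} equals $\ell^{-1}\mu(\Gamma_i)(1+o(1))$, and the claim follows from \eqref{flux}.
\end{proof}

For $m=1$ and $\beta=0$ this is \eqref{introformula}. Since the convergence is locally uniform in $u_i$, the formula can be integrated. Let $m=1$, let $u$ and $\tilde u$ differ only in the $i$-th entry, and let site $i$ be late for both. At a point $x$ with a single ray $\gamma$ we obtain
\[
T_\eps(x;\tilde u)-T_\eps(x;u)=\eps\kappa\int_{\{\gamma\in\Gamma_i\}}k\,\log\frac{\tilde u_i-T_0}{u_i-T_0}\d s+o(\eps).
\]
Theorem~\ref{main} places no condition on the other sites. It makes no claim about the derivative with respect to a site which the wave overtakes on only a part of its surface.

\section{Stability and the Levenberg Marquardt matrix}

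We fix exact instants $u^\dagger\in\R^n$. Let $\Pi_\eps$ be the diagonal matrix whose $i$-th entry is $\eps^\alpha$ if site $i$ is late for $u^\dagger$, and $1$ otherwise. Let $\Sigma$ be the set of points $x\in\Gamma_N$ for which $\mathcal R(x,u^\dagger)$ consists of a single ray $\gamma_x$. For $x\in\Sigma$ we define $a(x)\in\R^n$ by
\[
a_i(x)=\begin{cases}
K_i(\gamma_x,u^\dagger)&\text{if site $i$ is late},\\
1&\text{if $\gamma_x$ starts on }\Gamma_i,\\
0&\text{otherwise}.
\end{cases}
\]
These vectors are determined by the inviscid rays and arrival times. As in \cite{KT}, we denote by $\mathcal H_\eps(u)$ the matrix of $S_\eps'(u)^*S_\eps'(u)$, on which the Levenberg Marquardt step is based.

\begin{theorem}\label{stab}
(i) Suppose that the vectors $a(x)$, $x\in\Sigma$, span $\R^n$. Then there are a ball $\mathcal B$ around $u^\dagger$ and constants $\eps_0,c,C>0$ such that
\begin{equation}\label{twosided}
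c\,|\Pi_\eps(\tilde u-u)|\le\|S_\eps(\tilde u)-S_\eps(u)\|_{L^2(\Gamma_N)}\le C\,|\Pi_\eps(\tilde u-u)|
\end{equation}
for all $u,\tilde u\in\mathcal B$ and $\eps<\eps_0$. The matrix $\mathcal H_\eps(u)$ has one eigenvalue of exact order $\eps^{2\alpha}$ for each late site, and its other eigenvalues are of order one.

(ii) Suppose that $\Sigma$ has full measure in $\Gamma_N$. Then
\[
\Pi_\eps^{-1}\mathcal H_\eps(u^\dagger)\Pi_\eps^{-1}\to\int_{\Gamma_N}a\,a^\top\d s\qquad\text{as }\eps\to0,
\]
and the spanning condition is also necessary for \eqref{twosided}. If it holds, then for each $\eta>0$ one can choose $\mathcal B$ and $\eps_0$ such that
\begin{equation}\label{cone}
\|S_\eps(\tilde u)-S_\eps(u)-S_\eps'(u)(\tilde u-u)\|_{L^2(\Gamma_N)}\le\eta\,\|S_\eps(\tilde u)-S_\eps(u)\|_{L^2(\Gamma_N)}
\end{equation}
for all $u,\tilde u\in\mathcal B$ and $\eps<\eps_0$.
\end{theorem}
\begin{proof}
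Put $a_\eps(x,u)=\Pi_\eps^{-1}\nabla_uT_\eps(x;u)$. Recall that $\sum_j\mu(\Gamma_j)=1$. Theorem~\ref{main} and the last assertion of Lemma~\ref{conc} show that for every $x^*\in\Sigma$
\begin{equation}\label{aconv}
a_\eps(x,u)\to a(x^*)\qquad\text{as }(\eps,x,u)\to(0,x^*,u^\dagger).
\end{equation}
By Theorem~\ref{main} and the compactness of $\Gamma_N$, the functions $a_\eps$ are uniformly bounded on $\Gamma_N\times\mathcal B$ if $\mathcal B$ and $\eps$ are small. With $\xi=\Pi_\eps(\tilde u-u)$ we have
\[
S_\eps(\tilde u)-S_\eps(u)=\hat a\cdot\xi,\qquad\hat a=\int_0^1a_\eps\big(\cdot\,,u+t(\tilde u-u)\big)\d t .
\]
This gives the upper bound in \eqref{twosided}.

(i) Choose $x_1,\dots,x_n\in\Sigma$ and $c_0>0$ with $\max_j|a(x_j)\cdot\xi|\ge2c_0|\xi|$ for all $\xi\in\R^n$. By \eqref{aconv}, after shrinking $\mathcal B$ and $\eps_0$, we have $|\hat a-a(x_j)|\le c_0$ on a fixed neighbourhood of $x_j$ in $\Gamma_N$. On one of these neighbourhoods $|\hat a\cdot\xi|\ge c_0|\xi|$, and the lower bound follows. Letting $\tilde u\to u$ we find $c^2\Pi_\eps^2\le\mathcal H_\eps(u)\le C^2\Pi_\eps^2$. The min-max principle gives the statement on the eigenvalues.

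(ii) By \eqref{aconv} and dominated convergence, $a_\eps(\cdot,u)\to a$ in $L^2(\Gamma_N)^n$ as $(\eps,u)\to(0,u^\dagger)$. This proves the convergence of the matrices. If the vectors $a(x)$ do not span $\R^n$, the limit is singular and the lower bound in \eqref{twosided} fails. If they do, we shrink $\mathcal B$ and $\eps_0$ until $\|\hat a-a_\eps(\cdot,u)\|_{L^2(\Gamma_N)}\le\eta c$. Then \eqref{cone} follows from \eqref{twosided}.
\end{proof}

For the model of \cite{KT}, estimate \eqref{twosided} says that within $\mathcal B$ a data error $\delta$ causes an error of order $\delta/\eps$ in the late instants and of order $\delta$ in the others. Inequality \eqref{cone} is the tangential cone condition of \cite{HNS}, the usual hypothesis in the convergence theory of iterative regularization. Here it holds on a ball which does not shrink with the viscosity.

\section{Example}

Let $M$ be the identity, let $U$ be convex, and let the sites be balls $\omega_j=B_{R_j}(z_j)$. For $j\ge2$ let $\mathcal C_j$ be the closed solid cone with vertex $z_1$ spanned by $\bar\omega_j$. We assume that any two of these cones meet only in $z_1$, and that
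\[
u_j^\dagger>u_1^\dagger+\kappa\max_{\Gamma_j}\dist(\cdot,\Gamma_1),\qquad j=2,\dots,n.
\]
Then all sites except the first are late.

The cones cut a sphere around $z_1$ in disjoint closed caps, which cannot cover it. So some points $x\in\Gamma_N$ lie in the interior of no cone. Such a point is reached by a single straight ray, and $a(x)=e_1$.

Now let $x\in\Gamma_N$ lie in the interior of $\mathcal C_j$, but not on its axis. The shortest path from $z_1$ to $x$ in $\R^d\setminus\omega_j$ is unique. It consists of a tangent segment, a great circle arc of positive length on $\Gamma_j$, and a second tangent segment. It stays in the convex set $\mathcal C_j\cap\bar U$ and hence avoids the other late sites. Its part outside $\omega_1$ is therefore the only ray to $x$. On the arc $k=1/R_j$, so that $a(x)=e_1+K_je_j$ with $K_j>0$.

Thus $\Gamma_N\setminus\Sigma$ is finite, the vectors $a(x)$ span $\R^n$, and all conclusions of Theorem~\ref{stab} hold. Let $t_{\rm in}(x)<t_{\rm out}(x)$ be the values of $T_0$ at the two ends of the arc. Since $T_0$ increases at the rate $\kappa$ along the ray, Theorem~\ref{main} gives for $m=1$ and every $\beta\in[0,1)$
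\[
\partial_{u_j}T_\eps(x;u^\dagger)=\frac\eps{R_j}\,\log\frac{u_j^\dagger-t_{\rm in}(x)}{u_j^\dagger-t_{\rm out}(x)}+o(\eps).
\]

\end{document}
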